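# How much past does a front-door formula need? Sharp look-back bounds for micro total effects in summary causal graphs with latent confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Records of a dynamic system usually begin long after the system does. A do-free formula can therefore use only a finite stretch of the past, and the unrecorded part acts as an additional confounder. This paper determines how long that stretch must be. It considers stationary finite-valued time series described by a summary causal graph with a known order for instantaneous relations. Under overlap, every identifiable effect of one time point on another is given within $O(\sqrt{H/n})$ by an explicit formula that looks back $n$ steps, where $H$ is the entropy of the observed variables over one maximal lag. The latent confounders may have any state space and any memory, and no mixing is assumed. The bound is sharp: order $H/\varepsilon^2$ steps can be necessary for error $\varepsilon$, and the exponent $1/2$ cannot be improved even if the constant depends on the state space. A complete graphical criterion tells when a finite past gives the effect exactly.

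## 1 Introduction

Suppose a registry is used to ask whether prescribing an inhaled steroid this month lowers the risk of admission next month. Disease severity is unmeasured and affects both, but the drug acts through a measured level of inflammation. This is the situation for which the front-door formula was designed (Pearl, 1995). However, patients were ill and treated for years before entering the registry. Their first recorded measurements carry traces of that history, and these traces can correlate latent processes that the causal graph declares independent. The analyst needs to know how many months of records make the resulting bias small.

Identification is well understood when a finite causal graph is given (Tian & Pearl, 2002; Shpitser & Pearl, 2008). For time series, experts can often supply only a summary causal graph (SCG), which has one vertex per series and omits the lags. Eichler & Didelez (2007, 2010) gave back-door and front-door criteria for such graphs, with formulas that condition on entire histories. Assaad et al. (2024) obtained finite adjustment sets without latent confounding. Assaad (2025) allowed latent confounding, including between time points of one series, and proposed a front-door formula that uses a bounded window.

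Other work addresses the length of the window. Gerhardus (2024) studies the marginal graphs of finite windows. Jahn et al. (2025) show that a bounded segment of the graph suffices to *decide* identifiability, which does not bound the data that the resulting formula uses. Tagor et al. (2026) truncate adjustment sets under an assumption of bounded-range confounding. The closest quantitative result concerns prediction. Sharan et al. (2018) show that the last $n$ observations predict the next within $O(\sqrt{I/n})$, where $I$ is the mutual information between past and future. With persistent latent confounders, $I$ is unbounded and prediction has no uniform rate.

This paper shows that total effects nevertheless have one. Its main result, Theorem 1, bounds the bias of an explicit do-free formula by $O(\sqrt{H/n})$. The bound involves only the observed distribution and holds for all stationary latent processes allowed by the graph. Theorem 2 shows that it covers every identifiable effect, and characterizes the effects that a finite window determines exactly. Theorem 3 gives matching lower bounds.

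Section 2 sets up the problem. Section 3 explains why a fixed window fails. Section 4 proves the main bound, and Section 5 gives the converse results. Section 6 concludes.

## 2 Preliminaries and problem setup

Let $\mathbb S$ be a set of $d$ finite-valued time series indexed by $\mathbb Z$, and let $\mathbb V_t$ be their values at time $t$. Let $p\ge1$ be a known bound on the lag of direct causal relations between observed variables.

**Definition 1 (Summary causal graph).** An SCG is a graph on $\mathbb S$ with directed and bidirected edges. Cycles and loops of both kinds are permitted. The edge $A\to B$ allows $A$ to cause $B$ directly at a lag of at most $p$. The edge $A\leftrightarrow B$ allows latent confounding between $A$ and $B$ at any two times.

**Assumption 1.** A strict partial order $\prec$ on $\mathbb S$ is known such that $A_t$ can directly cause $B_t$ only if $A\prec B$.

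This is automatic when the only directed cycles are self-loops. The empty order covers arbitrary cycles without instantaneous relations.

The *full-time graph* $\mathcal G$ has a vertex $A_t$ for every series and time. If $A\to B$, it contains $A_s\to B_t$ for $1\le t-s\le p$, and also for $s=t$ when $A\prec B$. If $A\leftrightarrow B$, it contains $A_s\leftrightarrow B_t$ whenever these vertices are distinct. Vertices are ordered by time and then by a fixed linear extension of $\prec$. Each vertex is its own ancestor and descendant.

**Definition 2 (Stationary model).** A model consists of equations $A_t=f^A(\mathrm{Par}(A_t),L^A_t)$, where the parents are those in $\mathcal G$ and the $L^A_t$ are exogenous, such that:

1. the observed and exogenous processes are jointly stationary;
2. if no bidirected edge joins two disjoint sets of vertices, their families of exogenous variables are independent;
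3. each observed variable is a measurable function of the exogenous variables of its ancestors.

A function $f^A$ may ignore some of its arguments.

The target is the micro total effect
$$\theta=\Pr(Y_\gamma=y\mid do(X_0=x))=\Pr(Y^x_\gamma=y),\qquad \gamma\ge0,$$
where $Y^x_\gamma$ is obtained by setting $X_0$ to $x$ and recomputing its descendants. It is assumed that $X_0$ is an ancestor of $Y_\gamma$ distinct from it.

Series that are not ancestors of $Y$ are deleted from the SCG. No formula below uses them, and in counterexamples they can be independent noise. A remaining series is *confounded* if it meets a bidirected edge. If $X$ is not confounded, $L^X_0$ is independent of all other exogenous variables, and adjusting for the parents of $X_0$ gives $\theta$ exactly. From now on, $X$ is confounded.

The *block* $\mathbb B$ consists of the vertices on directed paths from $X_0$ to $Y_\gamma$, endpoints included. For $k\ge p$, let $\mathbf Z_k$ consist of the non-descendants of $X_0$ at times $-k,\dots,\gamma$. All parents of the block lie in $\mathbb B\cup\mathbf Z_k$.

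**Assumption 2 (Positivity and overlap).** Every finite set of observed variables has a strictly positive law. Moreover, there is $\delta>0$ such that $\Pr(\mathbb B=\sigma\mid\mathbf Z_k)\ge\delta$ for all configurations $\sigma$ and all $k\ge p$.

For example, if each value of $\mathbb V_t$ has probability at least $\delta_0$ given any finite past, one can take $\delta=\delta_0^{\gamma+1}$. All models below, including the counterexamples, satisfy Assumptions 1 and 2.

**Definition 3 (Identifiability).** The effect is *identifiable* if, for all finite state spaces and all $x,y$, two models with the same observed law have the same $\theta$. It is *identifiable with look-back $n$* if equality of the laws of $(\mathbb V_{-n},\dots,\mathbb V_\gamma)$ suffices.

**Problem 1.** Determine when a finite look-back identifies $\theta$. When none does, determine how accurately look-back $n$ determines it.

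Entropy and mutual information are measured in nats. Pinsker's inequality is used in the form $|P(E)-Q(E)|^2\le \mathrm{KL}(P\|Q)/2$. A *sign* is a $\pm1$ variable, and it is *fair* if its mean is zero. A *noisy copy* of a sign is its product with a new independent sign of mean $1/2$.

## 3 Unsuitability of a fixed window

The unrecorded past can connect a treatment to its own child. Let $\mathbb D$ be the set of vertices having a directed path to $Y_\gamma$ that avoids $X_0$. It contains $Y_\gamma$ but not $X_0$.

**Definition 4 (Chain).** Fix $N\ge0$. A *link* between two vertices at times $\ge-N$ is a collider-free walk with an arrowhead at each end, all of whose inner vertices lie before time $-N$. In particular, a bidirected edge is a link. A *chain of depth $N$* is a sequence $X_0=v_0,v_1,\dots,v_m$ at times $\ge-N$ such that consecutive vertices are linked, $v_1,\dots,v_m\in\mathbb D$, and $X_0\to v_m$.

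**Lemma 1.** If a chain of depth $N$ exists, two models have different effects and the same law on every $N+1$ consecutive times. They use no bidirected edges other than shifts of those in the chain. If every link is a single bidirected edge, their entire observed laws agree.

The proof, given in the appendix, adapts the parity constructions of Shpitser & Pearl (2008) so that all shifted windows agree at once.

**Proposition 1.** Consider the SCG with $X\to W\to Y$, $X\leftrightarrow Y$, self-loops on $W$ and $Y$, and a bidirected loop on each series. Let $X\prec W\prec Y$. No finite look-back identifies $\theta$, even if all direct effects and all confounding have lag at most one.

*Proof.* For every $N\ge1$, the walk
$$X_0\leftrightarrow\cdots\leftrightarrow X_{-N}\leftrightarrow X_{-N-1}\to W_{-N}\leftrightarrow\cdots\leftrightarrow W_0$$
gives a chain of depth $N$, with $X_{-N-1}$ as the inner vertex of one link. Apply Lemma 1. ∎

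This SCG satisfies the criterion of Assaad (2025, Definition 7), because a loop lies on no path. Theorem 1 of that paper therefore needs further hypotheses. The same holds for its Figure 1f with $\gamma=1$, where $X_0\leftrightarrow Y_1\leftrightarrow X_1$ is a chain.

One might instead lengthen the window until the conditional probabilities in the formula have converged. This gives no guarantee. Let the $A_t$ be independent fair signs and let $X_t$ be a noisy copy of $A_{t-N}$, as $A\leftrightarrow X$ permits. Given fewer than $N$ past steps, $X_0$ is fair. Given the whole past, its two values have probabilities $3/4$ and $1/4$. Since $N$ is arbitrary, a uniform bound cannot come from the convergence of individual factors.

## 4 Approximating total effects from a finite past

This section presents the main result. The proofs of the lemmas are in the appendix.

Let $\mathbb K$ be the set of series connected to $X$ by bidirected edges, including $X$. Let $\mathbb C$ be the set of series that contain a child of $X_0$ in $\mathbb B$. The condition $\mathbb C\cap\mathbb K=\emptyset$ is the criterion of Tian & Pearl (2002), read on the SCG. The next definition applies their formula conditionally on a finite history.

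**Definition 5 (Truncated formula).** For a configuration $\sigma$ of $\mathbb B$, let $q_1(\sigma\mid z)$ be the product of the factors $\Pr(\sigma_v\mid\sigma_{<v},\mathbf Z_k=z)$ over the block vertices $v$ whose series is in $\mathbb K$. Let $q_2(\sigma\mid z)$ be the product over the other block vertices. Write $\sigma^x$ for $\sigma$ with its $X_0$ coordinate replaced by $x$, and put
$$\varphi_k(z)=\sum_{\sigma:\ \sigma_{Y_\gamma}=y}q_1(\sigma\mid z)\,q_2(\sigma^x\mid z),\qquad \bar\theta_n=\frac1n\sum_{k=p}^{p+n-1}\mathrm E\,\varphi_k(\mathbf Z_k).$$

The quantity $\bar\theta_n$ is do-free and has look-back $n+p-1$. If $\mathbb B=\{X_0,W_0,Y_0\}$, with $Y\in\mathbb K$ and $W\notin\mathbb K$, then $\varphi_k$ is the front-door formula
$$\varphi_k(z)=\sum_w\Pr(w\mid x,z)\sum_{x'}\Pr(y\mid w,x',z)\Pr(x'\mid z).$$
If $X_0$ is the only block vertex from $\mathbb K$, it is the back-door formula $\Pr(y\mid x,z)$.

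The analysis treats the series in $\mathbb K$ and the remaining series as two parties who take turns producing the record.

**Definition 6 (Dialogue).** A dialogue consists of random elements $U_1,U_2$ and a finite sequence of finite-valued variables $T_0,T_1,\dots$. Each $T_j$ with $j\ge1$ belongs to a fixed *side* $s(j)\in\{1,2\}$ and is a function of $(U_{s(j)},T_{<j})$. The *budget* of the dialogue is $J=I(U_1;U_2\mid T_0)$.

**Lemma 2.** In every dialogue, $\sum_{j\ge1} I(T_j;U_{3-s(j)}\mid T_{<j})\le J$.

This is the known fact that public discussion cannot increase conditional mutual information (Maurer, 1993; Ahlswede & Csiszár, 1993). Here it says that confounding inherited from the unrecorded past is spent whenever it affects an observed variable.

This does not yet control the front-door formula. That formula combines the mediator's response to $x$ with the outcome's response among units that received $x'$, and these are never observed together. A dependence between them could conceivably bias every time point without being spent. The next lemma excludes this, and it is the main step of the paper.

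Let $B_1,\dots,B_m$ be disjoint runs of consecutive variables after $T_0$, listed in order, with the same configurations and the same pattern of sides. Let $Z_i$ be everything before $B_i$. Define $q_1(\sigma\mid Z_i)$ and $q_2(\sigma\mid Z_i)$ as in Definition 5, using the variables of sides 1 and 2.

Let $\alpha_i^\sigma$ indicate that every side-1 equation in $B_i$ returns its value in $\sigma$ when the earlier variables of $B_i$ are set according to $\sigma$. Define $\beta_i^\sigma$ likewise for side 2. Then $\alpha_i^\sigma$ is a function of $(U_1,Z_i)$, $\beta_i^\sigma$ is a function of $(U_2,Z_i)$, and $\mathbf 1\{B_i=\sigma\}=\alpha_i^\sigma\beta_i^\sigma$.

**Lemma 3.** Suppose that $\Pr(B_i=\sigma\mid Z_i)\ge\delta$ for all $i$ and $\sigma$. Then, for any two configurations $\sigma$ and $\tau$,
$$\frac1m\sum_{i=1}^m\mathrm E\Big|\mathrm E[\alpha_i^\sigma\beta_i^\tau\mid Z_i]-q_1(\sigma\mid Z_i)\,q_2(\tau\mid Z_i)\Big|\le700\,\delta^{-5/2}\sqrt{J/m}.$$

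For $J=0$, this is the factorization behind both the Tian–Pearl formula and the cut-and-paste lemma of communication complexity (Bar-Yossef et al., 2004). Ko & Weinstein (2020) prove a different robust version, for a single use with small correlation. Lemma 3 allows large $J$ and gives an error that decreases with the number of uses.

Its proof lets side 2 announce, at a sparse random set of times, that it knows something about an unobserved response of side 1. The announcements spend the budget, but are too rare to destroy overlap at most of the relevant times. Sparse random revelation is used for a related purpose by Montanari (2008).

**Theorem 1.** Suppose that $\mathbb C\cap\mathbb K=\emptyset$, and let $H$ be the entropy of $(\mathbb V_1,\dots,\mathbb V_p)$. In every model and for every $n\ge1$,
$$|\theta-\bar\theta_n|\ \le\ \frac1n\sum_{k=p}^{p+n-1}\mathrm E\big|\Pr(Y_\gamma^x=y\mid\mathbf Z_k)-\varphi_k(\mathbf Z_k)\big|\ \le\ 700\,\delta^{-7/2}\sqrt{\frac{(\gamma+1)H}{n}}.$$

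*Proof.* The first inequality is the triangle inequality. For the second, shift the term with index $k$ forward by $t=k-p$. By stationarity, it becomes the error for an intervention on $X_t$ when records start at time $-p$. Here $t$ ranges over $0,\dots,n-1$.

Let $U_1$ contain the exogenous variables of the series in $\mathbb K$, at all times, and let $U_2$ contain the others. They are independent by Definition 2. With $T_0=(\mathbb V_{-p},\dots,\mathbb V_{-1})$,
$$J\le I(U_1;U_2,T_0)=I(U_1;T_0\mid U_2)\le H.$$

Fix a residue class of $t$ modulo $\gamma+1$, so that its intervals $[t,t+\gamma]$ are disjoint. List the variables from time $0$ onward in their usual order, with one change inside each interval. There, list the non-descendants of $X_t$ first, then the shifted block, then the other descendants. Every variable still follows its parents, so this list is a dialogue. The variables before the shifted block are exactly the shifted $\mathbf Z_k$.

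Let $\tilde B$ record the natural value of $X_t$ and the values of the other block variables under $do(X_t=x)$. Since $\mathbb C\cap\mathbb K=\emptyset$, no side-1 equation in the block has $X_t$ as an argument. The side-2 equations receive the value $x$. Hence
$$\mathbf 1\{\tilde B=\sigma\}=\alpha^\sigma\beta^{\sigma^x}.\tag{1}$$

Apply Lemma 3 with $\tau=\sigma^x$, and sum over the configurations with outcome $y$. By overlap there are at most $1/\delta$ of them. A residue class containing $m$ times therefore contributes a total error of at most $700\,\delta^{-7/2}\sqrt{mH}$. By Cauchy–Schwarz, the numbers $\sqrt m$ for the $\gamma+1$ classes sum to at most $\sqrt{(\gamma+1)n}$. Dividing by $n$ completes the proof. ∎

Stationarity was used only for the shift. Without it, the same bound holds for the error averaged over the first $n$ intervention times of a cohort, provided overlap holds at each of them.

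**Corollary 1.** Suppose that $\mathbb C\cap\mathbb K=\emptyset$. Then $\theta=\lim_n\bar\theta_n$, so the effect is identifiable. For fixed state spaces and $\delta$, a single estimator based on one trajectory converges almost surely to $\theta$ in every ergodic model.

*Proof.* The limit follows from Theorem 1. Let $\mathcal P$ be the set of observed laws of models with the given state spaces and $\delta$, metrized by convergence of finite-dimensional marginals. Each $\bar\theta_n$ is continuous on $\mathcal P$ by positivity. The convergence is uniform, so $\theta$ is continuous too.

Fix a countable dense subset of $\mathcal P$. Given $T$ observations, choose its first member whose distance to the empirical law is within $1/T$ of the infimum. By the ergodic theorem, this member converges almost surely to the true law. Its effect therefore converges to $\theta$. ∎

In the registry example, the error from missing history is thus bounded without any model for how slowly disease severity changes. With $d$ binary series, $H\le dp\ln2$. For fixed $\gamma$ and $\delta$, a look-back of order $dp/\varepsilon^2$ suffices for error $\varepsilon$.

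## 5 Non-identifiability results

The first result shows that the hypothesis of Theorem 1 cannot be weakened, and tells when approximation is unavoidable.

Let $\mathbb I$ be the set of series that are ancestors of a directed cycle of the SCG, self-loops included. Call a directed edge *persistent* if its head is in $\mathbb I$. Let $\mathbb K^+\supseteq\mathbb K$ be the set of confounded series connected to $X$ by bidirected and persistent edges, ignoring directions.

**Lemma 4.** If $\mathbb C\cap\mathbb K^+=\emptyset$, the effect is identifiable with look-back $dp$.

**Lemma 5.** Let $p\ge2$. If $\mathbb C\cap\mathbb K^+\ne\emptyset$, chains of every sufficiently large depth exist. If $\mathbb C\cap\mathbb K\neq\emptyset$, there is a chain whose links are all single bidirected edges.

Persistent edges are those whose remote past can still influence $Y_\gamma$. Wherever the record is cut, they create confounding at the cut.

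**Theorem 2.** Let $p\ge2$.

1. The effect is identifiable if and only if $\mathbb C\cap\mathbb K=\emptyset$.
2. It is identifiable with some finite look-back if and only if $\mathbb C\cap\mathbb K^+=\emptyset$. In that case, look-back $dp$ suffices.

Both conditions are also sufficient when $p=1$.

*Proof.* Sufficiency is Corollary 1 and Lemma 4. Necessity follows from Lemmas 5 and 1. ∎

The second result shows that no other use of the window improves on Theorem 1. Consider the SCG with directed edges
$$X\to W\to Y,\qquad A\to M\to W,\qquad M\to M,$$
and all bidirected edges, loops included, within $\{A,X,Y\}$ and within $\{M,W\}$. Take $p=1$, $\gamma=0$, and a topological order for $\prec$. Then $\mathbb B=\{X_0,W_0,Y_0\}$, and Theorem 1 applies to the front-door formula.

**Theorem 3.** For this SCG, the following hold with binary $X,W,Y$ and $\delta=1/64$.

(a) Let $0<\varepsilon\le1/30$ and $\kappa\ge4\log_2(1/\varepsilon)$. There are two models in which $\mathbb V_t$ has at most $2^\kappa$ values, whose laws agree on every window of at most $\kappa/(5000\varepsilon^2)$ times, and whose effects differ by at least $\varepsilon$.

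(b) For every $\tau>0$, there are a fixed finite state space and $c>0$ with the following property. For every $n$, two models on that state space agree on every window of $n$ times, and their effects differ by at least $c\,n^{-1/2-\tau}$.

Since $H\le\kappa\ln2$, part (a) and Theorem 1 show that the worst-case look-back in this range is $\Theta(\kappa/\varepsilon^2)$.

*Proof of (a).* Let $\ell$ be the largest odd integer not exceeding $1/(768\varepsilon^2)$. Put $r=\lceil\kappa/2\rceil$ and $N=r\ell$. Then $\ell\ge1/(2304\varepsilon^2)$, so $N\ge\kappa/(5000\varepsilon^2)$.

*Common mechanisms.* Let the $A_t$ be independent fair signs and let $X_t$ be a noisy copy of $A_{t-N}$. Both are generated exogenously. Let $Y_t$ be a noisy copy of $W_t$.

The exogenous variables of $M$ and $W$ include independent fair signs $b_t$ and a uniformly random phase that cuts $\mathbb Z$ into epochs of length $\ell$. Put $c_t=A_tb_t$, and let $S(t)$ be the majority of the $c_s$ over the epoch containing $t$.

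A register $R_t$ holds the running sum of $c$ in the current epoch and the majorities of the previous $r$ epochs. It has at most $Q=3\ell\,2^r$ values, coded modulo $Q$. Put $M_t=R_t+\pi_t \bmod Q$, where the $\pi_t$ are independent uniform exogenous masks. Then $M_t$ is a function of $M_{t-1}$, $A_t$ and exogenous variables. Because of the masks, $M$ is an i.i.d. uniform sequence independent of the other observed series. The vector $\mathbb V_t$ has $16Q\le2^\kappa$ values.

*The two models.* In the first model, $W_t$ is a noisy copy of $S(t-N)\,b_{t-N}$, where $S(t-N)$ is read from $M_t-\pi_t$. Writing $\nu_t,\nu_t'$ for the noises of $X_t,W_t$, we have
$$\omega_t:=X_tW_t=S(t-N)\,c_{t-N}\,\nu_t\nu'_t.$$
In the second model, $W_t=X_t\omega'_t$, where $\omega'$ is an independent exogenous copy of the process $\omega$. In both, each of $X_t,W_t,Y_t$ contains a fresh noise factor. This gives positivity and $\delta=1/64$.

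*Equal windows.* On $N$ consecutive times, the observations of $A$ and $X$ involve distinct members of the sequence $A$. That sequence is independent of $c$, the phase and the noises. Hence the window of $(A,X)$ is uniform and independent of $\omega$. It is also independent of $\omega'$, so the two window laws agree.

*Different effects.* Take $x=y=1$. In the first model, $W_0$ is fair and ignores $X_0$, so $\theta=1/2$. In the second,
$$\theta-\frac12=\frac{\mathrm E\,\omega_0}{4}=\frac{\mathrm E|c_1+\dots+c_\ell|}{16\ell}\ge\frac1{16\sqrt{3\ell}}\ge\varepsilon.$$
The first inequality is Hölder's inequality, since the sum has second moment $\ell$ and fourth moment at most $3\ell^2$. ∎

Part (b) is proved in the appendix. It replaces the counter by a register of fixed size that reads its inputs repeatedly.

## 6 Conclusion

This paper determined how much observed history is needed to recover micro total effects from SCGs with latent confounding. Theorem 2 separates effects that a finite window determines, effects that need the whole past, and effects that are not identifiable. For every identifiable effect, Theorem 1 bounds the cost of a finite window by the entropy of the observed state, whatever the memory of the confounders. Theorem 3 shows that the dependence on the window and the entropy is optimal in the worst case.

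The results require finite-valued observations, overlap, and a known order for instantaneous relations. The numerical constant and the power of $\delta$ have not been optimized. The bounds concern population distributions, and the number of samples needed to attain them remains open.

## A Appendix

### A.1 Proof of Lemma 1

We first build a finite system of signs, each placed at a vertex of $\mathcal G$. The system depends on a parameter $\epsilon\in\{\pm1\}$.

The link from $v_{i-1}$ to $v_i$ has a source, which is a fork or a bidirected edge. Draw a fair sign there and pass noisy copies along both arms. The two ends receive fair signs $u_i$ and $u_i'$ with $c_i=\mathrm E[u_iu'_i]>0$. Different links use independent randomness.

Place at $X_0$ a noisy copy $g_0$ of $u_1$. Then $\mathrm E[u_1'\mid g_0]=cg_0$, where $c=c_1/2$. Using a private coin at $v_1$, let $\mu_1$ equal $u_1'$ with probability $1/(1+c)$ and $+1$ otherwise. This gives
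$$\mathrm E[\mu_1\mid g_0=-1]=0,\qquad \mathrm E\mu_1>0.$$
Put $\mu_i=u_i'$ for $i\ge2$. Let $u_{m+1}$ equal $\epsilon$ if $g_0=-1$, and a fresh fair sign otherwise. The vertex $v_m$ can compute it because $X_0\to v_m$. For $1\le i\le m$, place at $v_i$ a noisy copy $g_i$ of $\mu_iu_{i+1}$. Relay each of $g_1,\dots,g_m$ to $Y_\gamma$ by noisy copies along a directed path avoiding $X_0$.

The vector $(g_0,\dots,g_m)$ is uniform. To see this, condition on $g_0$ and consider the product of the $g_i$ over a nonempty subset of $\{1,\dots,m\}$. A proper subset contains exactly one of $i-1,i$ for some $i\ge2$. Negating $(u_i,u'_i)$ preserves the law and negates the product, so its mean is zero. The full product has conditional mean
$$2^{-m}c_2\cdots c_m\,\mathrm E[\mu_1\mid g_0]\,\mathrm E[u_{m+1}\mid g_0]=0.$$

The signs at times $\ge-N$ are the $g_i$ and their relays, so their law does not depend on $\epsilon$. Neither does the law of the signs at negative times, since $v_m$ is not earlier than time $0$. Every window of $N+1$ times lies in one of these two ranges. If the links have no inner vertices, the first range contains the whole system.

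Under $do(g_0=-1)$, the full product has mean $2^{-m}c_2\cdots c_m(\mathrm E\mu_1)\epsilon$. Relaying multiplies this by a positive constant. The interventional law at $Y_\gamma$ therefore depends on $\epsilon$.

Now take independent copies of the system shifted by every integer. Let each observed variable be the vector of signs placed at its vertex, or a fair sign if there are none. Each primitive random variable is used at one vertex or at the two ends of one bidirected edge, so Definition 2 holds. In any topological order, each coordinate takes each value with conditional probability at least $1/4$, so Assumption 2 holds.

The window laws agree copy by copy. Setting all coordinates of $X_0$ to $-1$ acts on the unshifted copy as $do(g_0=-1)$, so the effects differ for some $y$. ∎

### A.2 Proof of Lemma 2

If $T_j$ belongs to side 1, the chain rule gives
$$I(U_1;U_2\mid T_{<j})=I(U_1,T_j;U_2\mid T_{<j})=I(T_j;U_2\mid T_{<j})+I(U_1;U_2\mid T_{\le j}).$$
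The case of side 2 is symmetric. Sum over $j$ and discard the final nonnegative term. ∎

### A.3 Proof of Lemma 3

Write $\alpha_i=\alpha_i^\sigma$, and put
$$D_i=\mathrm E[\alpha_i\mid Z_i,U_2]-q_1(\sigma\mid Z_i),\qquad D'_i=\mathrm E[\beta_i^\tau\mid Z_i,U_1]-q_2(\tau\mid Z_i).$$
The difference in the lemma equals $\mathrm E[\beta_i^\tau D_i\mid Z_i]+q_1(\sigma\mid Z_i)\,\mathrm E[D_i'\mid Z_i]$. By symmetry between the sides, it suffices to prove
$$\frac1m\sum_i\mathrm E|D_i|\le350\,\delta^{-5/2}\sqrt{J/m}.\tag{2}$$

**Step 1: sparse announcements.** Fix $\lambda>0$ and $s\in\{\pm1\}$. Let $E_i=\{sD_i>\lambda\}$ and $\rho=m^{-1}\sum_i\Pr(E_i)$, and suppose that $\rho>0$. Let $\zeta_1,\dots,\zeta_m$ be independent Bernoulli variables, independent of everything else, with parameter
$$\eta=\delta^3\sqrt\rho/27.$$
Put $\xi_i=\zeta_i\mathbf 1_{E_i}$ and $G_i=(Z_i,\xi_{<i})$.

Each $\xi_i$ is a function of $(U_2,\zeta,Z_i)$. Giving $\zeta$ to side 2 does not change $J$. We can therefore form two new dialogues with budget $J$. The *early* dialogue inserts each $\xi_i$ just before $B_i$, and the *late* dialogue inserts it just after $B_i$.

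**Step 2: overlap mostly survives.** Let $\Gamma_i$ be the event that $\Pr(B_i=\sigma\mid G_i)\ge\delta/2$. Outside $\Gamma_i$, this probability differs from $\Pr(B_i=\sigma\mid Z_i)$ by at least $\delta/2$. Pinsker's inequality and the chain rule give
$$\frac{\delta^2}2\sum_i\Pr(\Gamma_i^c)\le\sum_iI(B_i;\xi_{<i}\mid Z_i)\le\sum_iI(B_i;\xi_1,\dots,\xi_m\mid Z_i)\le H(\xi_1,\dots,\xi_m).$$
The last step uses the fact that $Z_{i+1}$ contains $(Z_i,B_i)$.

A Bernoulli variable with mean $u$ has entropy at most $u\ln(e/u)\le2u^{2/3}$. By concavity, the last entropy above is at most $2m(\eta\rho)^{2/3}=2m\delta^2\rho/9$. Thus $\sum_i\Pr(\Gamma_i^c)\le m\rho/2$, and
$$\sum_i\Pr(E_i\cap\Gamma_i)\ge m\rho/2.\tag{3}$$

**Step 3: the announcements say little about $\alpha_i$.** Define $q_1(\cdot\mid G_i)$ and $q_2(\cdot\mid G_i)$ by conditioning on $G_i$, choosing arbitrary conditional laws on null events.

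First compare the law of $B_i$ given $(G_i,U_1)$ with the probability law $\sigma'\mapsto\alpha_i^{\sigma'}q_2(\sigma'\mid G_i)$. Their side-1 factors agree. Their expected divergence is the sum of $I(B_{i,v};U_1\mid G_i,B_{i,<v})$ over the side-2 coordinates $v$. By Lemma 2 for the late dialogue, these divergences sum over $i$ to at most $J$. Apply Pinsker's inequality, and then average over $U_1$ given $G_i$ using Jensen's inequality:
$$\sum_i\mathrm E\big(\Pr(B_i=\sigma\mid G_i)-\mathrm E[\alpha_i\mid G_i]\,q_2(\sigma\mid G_i)\big)^2\le J/2.\tag{4}$$

Next compare the law of $B_i$ given $G_i$ with the probability law $q_1(\cdot\mid Z_i)\,q_2(\cdot\mid G_i)$. Their expected divergence is the sum of $I(B_{i,v};\xi_{<i}\mid Z_i,B_{i,<v})$ over the side-1 coordinates. By data processing, each term is at most $I(B_{i,v};U_2\mid Z_i,B_{i,<v})$. Lemma 2 for the original dialogue gives
$$\sum_i\mathrm E\big(\Pr(B_i=\sigma\mid G_i)-q_1(\sigma\mid Z_i)\,q_2(\sigma\mid G_i)\big)^2\le J/2.\tag{5}$$

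On $\Gamma_i$, we have $q_2(\sigma\mid G_i)\ge\Pr(B_i=\sigma\mid G_i)\ge\delta/2$. Hence (4) and (5) imply
$$\sum_i\mathrm E\Big[\mathbf 1_{\Gamma_i}\big(\mathrm E[\alpha_i\mid G_i]-q_1(\sigma\mid Z_i)\big)^2\Big]\le8J/\delta^2.\tag{6}$$

Finally, $\alpha_i$ is a function of $(U_1,G_i)$. Pinsker's inequality and Lemma 2 for the early dialogue give
$$\sum_i\mathrm E\big(\mathrm E[\alpha_i\mid G_i,\xi_i]-\mathrm E[\alpha_i\mid G_i]\big)^2\le\frac12\sum_iI(\xi_i;U_1\mid G_i)\le J/2.\tag{7}$$

Put $e_i=\mathbf 1_{\Gamma_i}\big(\mathrm E[\alpha_i\mid G_i,\xi_i]-q_1(\sigma\mid Z_i)\big)$. By (6), (7) and the triangle inequality,
$$\Big(\sum_i\mathrm E\,e_i^2\Big)^{1/2}\le4\sqrt J/\delta.\tag{8}$$

**Step 4: a tail bound.** The pair $(G_i,\xi_i)$ is a function of $(Z_i,U_2,\zeta)$, and $\zeta$ is independent of the original dialogue. The tower property therefore gives $e_i=\mathbf 1_{\Gamma_i}\mathrm E[D_i\mid G_i,\xi_i]$. Since $\zeta_i$ is independent of $E_i\cap\Gamma_i$, (3) yields
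$$\sum_i\mathrm E[s\,\xi_ie_i]=\sum_i\mathrm E[\xi_i\mathbf 1_{\Gamma_i}\,sD_i]\ge\lambda\eta m\rho/2.$$
By Cauchy–Schwarz and (8), the left side is at most $4\sqrt{\eta\rho mJ}/\delta$. Substituting the value of $\eta$ gives
$$\lambda^2\rho^{3/2}\le\Lambda^2,\qquad\text{where }\Lambda^2=\frac{1728\,J}{\delta^5m}.$$

Thus $\rho\le\min\{1,(\Lambda/\lambda)^{4/3}\}$, which also holds when $\rho=0$. The integral of this bound over $\lambda>0$ is $4\Lambda$. Adding the two choices of $s$ gives $m^{-1}\sum_i\mathrm E|D_i|\le8\Lambda$, which implies (2). ∎

### A.4 Proof of Lemma 4

Let $\mathbb I_1$ consist of the members of $\mathbb I$ connected to $X$ by bidirected and persistent edges, and put $\mathbb I_2=\mathbb I\setminus\mathbb I_1$. Every edge into $\mathbb I$ is persistent and starts in $\mathbb I$. Both $\mathbb I_1$ and $\mathbb I_2$ are therefore closed under taking parents.

Let $T_0$ consist of the variables of $\mathbb I$ at times $-dp,\dots,-1$. Let $\mathbb B'$ consist of the ancestors of $Y_\gamma$, except the variables of $\mathbb I$ at negative times. A directed walk from a series outside $\mathbb I$ cannot repeat a series. Hence every vertex of $\mathbb B'$ has time at least $-(d-1)p$, and its parents lie in $\mathbb B'\cup T_0$.

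Let $U_1$ contain the exogenous variables of $\mathbb K^+$ at all times and of $\mathbb I_1$ at negative times. Let $U_2$ contain the others. No bidirected edge joins the two sets of vertices, so $U_1$ and $U_2$ are independent. By Definition 2, the $\mathbb I_1$ part of $T_0$ is a function of $U_1$, and the $\mathbb I_2$ part is a function of $U_2$. They remain independent given $T_0$.

Thus $T_0$ followed by $\mathbb B'$ is a dialogue with $J=0$, whose side-1 variables are those of $\mathbb K^+$. The vertex $X_0$ is on side 1 and its children in $\mathbb B'$ are on side 2, so (1) holds. Positivity supplies some $\delta>0$. By Lemma 3 with $m=1$,
$$\theta=\mathrm E\sum_{\sigma:\ \sigma_{Y_\gamma}=y}q_1(\sigma\mid T_0)\,q_2(\sigma^x\mid T_0),$$
where $\sigma$ ranges over the configurations of $\mathbb B'$. ∎

### A.5 Proof of Lemma 5

A directed walk to $Y$ in the SCG can be lifted backward from $Y_\gamma$ without landing at time $0$: use lag 2 from time 1, and lag 1 otherwise. Every series therefore has a vertex in $\mathbb D$.

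A series $B\in\mathbb I$ has walks to $Y$ whose lengths fill an infinite arithmetic progression. Once the lift reaches time $-1$, its remaining $j$ edges can have any total lag between $j$ and $2j$. Hence $B_{-N}\in\mathbb D$ for all large $N$.

For such $N$, represent $B\in\mathbb I$ by $B^*=B_{-N}$. Represent every other series by a fixed vertex $B^*\in\mathbb D$, taking $N$ large enough that it has time $\ge-N$. Call two vertices *connected* if they are equal or joined by successive links through vertices of $\mathbb D$ at times $\ge-N$.

If $B\leftrightarrow E$, every vertex of $B$ at time $\ge-N$ is equal or linked to $E^*$. Thus $X_0$ is connected to $X^*$. Likewise, a child of $X_0$ in $\mathbb B$ belongs to $\mathbb D$, and it is connected to $C^*$ if its series $C$ is confounded. Following bidirected edges from $X$ to $C\in\mathbb C\cap\mathbb K$ proves the second assertion.

For the first, follow a path of bidirected and persistent edges from $X$ to $C\in\mathbb C\cap\mathbb K^+$. It remains to cross each persistent edge $B\to B'$ on the path.

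- If $B\leftrightarrow E$ for some $E$, the link $E^*\leftrightarrow B_{-N-1}\to B'_{-N}$ connects $B^*$ to $B'^*$ through $E^*$.
- If $B$ has a parent $E$, use the link $B_{-N}\leftarrow E_{-N-2}\to B_{-N-1}\to B'_{-N}$.
- Otherwise $B$ is not an endpoint, since both endpoints are confounded. The path then contains $B''\leftarrow B\to B'$, and the link $B''_{-N}\leftarrow B_{-N-1}\to B'_{-N}$ bypasses $B$.

Concatenating these links gives a chain of depth $N$. ∎

### A.6 Proof of Theorem 3(b)

The following lemma uses the register technique of Ben-Or & Cleve (1992) and Buhrman et al. (2014).

**Lemma 6.** Fix an odd $k$. For every depth $h$, the recursive $k$-ary majority of $k^h$ bits is computed by an automaton with time-dependent transitions and $(k+1)^{k+3}$ states. Its steps are indexed lexicographically by $(r_1,a_1,\dots,r_h,a_h)$, with $0\le r_i<4$ and $0\le a_i<k$. Each step reads the leaf $(a_1,\dots,a_h)$.

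*Proof.* Use registers $R$, $R'$ and $D_z$ for $z\in\mathbb Z_{k+1}$, all taking values in $\mathbb Z_{k+1}$. We show by induction that the value of a gate can be added to or subtracted from either of $R,R'$, leaving all other registers unchanged, whatever their initial contents. A leaf takes one step.

Suppose the gate equals $f(s)$, where $s$ is the sum of its children, and the target is $R$. One sweep over the children adds or subtracts $s$ in $R'$. Write $\Phi=\sum_zD_zf(R'-z)$, evaluated at the current contents, and proceed as follows.

1. Add $s$ to $R'$, then subtract $\Phi$ from $R$.
2. Subtract $s$ from $R'$, then increase $D_{R'}$ by one.
3. Add $s$ to $R'$, then add $\Phi$ to $R$.
4. Subtract $s$ from $R'$, then decrease $D_{R'}$ by one.

The second value of $\Phi$ exceeds the first by $f(s)$, and all registers other than $R$ are restored. Reversing the signs of the updates to $R$ gives subtraction. Instructions that read no input are merged into the preceding step. ∎

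**Construction.** Choose an odd $k$ with $64\sqrt{3k}\le(8k)^{1/2+\tau}$. Let $h\ge1$ be minimal with $\ell=(8k)^h\ge n$, so that $\ell\le8kn$.

Write each position $0,\dots,\ell-1$ in mixed radix as $(r_1,a_1,\dots,r_h,a_h)$, with $0\le r_i<4$ and $0\le a_i<2k$. Its *address* is $(a_1,\dots,a_h)$. Call it *low* if all $a_i<k$, *first* if all $r_i=0$, and *marked* if both hold. A fraction $8^{-h}$ of positions are marked. Adding a marked position to a low one produces no carry.

The sides $\{A,X,Y\}$ and $\{M,W\}$ have independent uniform phases, each cutting time into epochs of length $\ell$. The first side draws a fair sign $u$ for each of its epochs and each address. Its observations are as follows.

- $A_t=(A_t',F_t)$. The sign $A'_t$ is the current $u$, flipped independently with probability $1/(4\ell^2)$. The sign $F_t$ is fresh, with mean $1/2$ at marked positions and mean zero elsewhere.
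- At first positions, $X_t$ is a noisy copy of the $u$ with the current address from two epochs earlier. Elsewhere it is a fresh fair sign.
- $Y_t$ is a noisy copy of $W_t$.

The second side draws a fair sign $b$ for each of its epochs and each low address. In every epoch it resets the automaton of Lemma 6 and runs it at the low positions, identifying bits with signs. Let $S$ be the output multiplied by the value of $F$ at position $0$ of that epoch. It is stored for two epochs. As in part (a), $M_t$ is this whole memory plus a uniform mask, so its state space depends only on $k$.

In the first model, the automaton reads $A_t'b$. At marked positions, $W_t$ is a noisy copy of $Sb$, where $S$ and $b$ come from two epochs earlier and $b$ has the current address. In the second model, the automaton reads $b$ with its own independent flips of probability $1/(4\ell^2)$. At marked positions, $W_t$ is $X_tSb$ times two fresh signs of mean $1/2$. In both models, $W_t$ is a fresh fair sign at other positions. The fresh noises give positivity and $\delta=1/64$.

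**Equal windows.** Fix a window of $\ell$ times and condition on both phases. Every $S$ used in the window was computed before it. The signs $u$ shown by $X$ in the window are distinct, and differ from those shown by $A$. Let the *offset* be the first side's position when the second side's position is $0$.

Suppose the offset is not marked. Each relevant $S$ then contains a fresh fair factor $F$ from outside the window. In both models, the window of $W$ is uniform and independent of the window of $(A,X)$.

Suppose the offset is marked. Since no carries occur, the first model always multiplies a given $b$ by the same $u$. Two epochs later, $X$ shows that $u$ exactly when $W$ uses that $b$. The products $c=ub$ are independent fair signs, independent of all the $u$. At the second side's marked positions, $X_tW_t$ equals $Sc$ times two noises. These products are jointly independent of the window of $(A,X)$, because the signs $u$ mask the noise of $X$. The second model has the same description with $b$ in place of $c$.

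In both cases, $M$ is independent uniform noise and $Y$ has the same mechanism in the two models. The window laws therefore agree.

**Different effects.** Take $x=y=1$. The first model has $\theta=1/2$.

By the moment bound in part (a), a majority of $k$ fair signs has correlation at least $(3k)^{-1/2}$ with each input. These correlations multiply along the tree, so the root has correlation at least $(3k)^{-h/2}$ with each leaf. Flips lower this by at most $1/(2\ell)$, which leaves at least half of it.

In the second model, the offset and the position of time $0$ are both marked with probability $64^{-h}$. Otherwise $W_0$ has mean zero under the intervention. Accounting for $F$, the two noises of $W$ and the noise of $Y$,
$$\theta-\frac12\ \ge\ \frac1{64}\big(64\sqrt{3k}\big)^{-h}\ \ge\ \frac1{64}\,\ell^{-1/2-\tau}\ \ge\ \frac1{64}(8kn)^{-1/2-\tau}.\qquad∎$$
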